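# Directed Paths with $d$ Bottleneck Objectives Can Have $\Theta(n^{d-1})$ Non-Dominated Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial problem with $n$ elements and $d$ bottleneck objectives has at most $n^{d-1}$ non-dominated points, whereas elementary path instances have only $\Theta(n^{\lfloor d/2\rfloor})$. We show that, for every fixed $d\ge2$, the upper bound is attained up to a constant factor by paths in acyclic digraphs. The same holds for directed cuts, arborescences, and assignments in sparse bipartite graphs. The proof constructs a monotone network of linear size which compares the sum of $d$ numbers, given in unary, with a threshold. For fixed $d\geq 3$ we obtain two further results. Under the Strong Exponential Time Hypothesis, a directed path minimizing the sum of its $d$ bottleneck values cannot be found in time $\mathcal O(n^{d-1-\varepsilon})$ for any $\varepsilon>0$. If the number of arcs per path is bounded by a constant, the non-dominated set is polynomially smaller than $n^{d-1}$.

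*Keywords:* combinatorial optimization, multiple objective, bottleneck, non-dominated set, monotone branching program

## 1. Introduction

The quality of a route is often decided by its worst link, and links can be poor in several unrelated ways, such as capacity, reliability or exposure. This leads to problems with several bottleneck objectives. Their tractability rests on a counting argument: each objective takes few values, so there are few trade-offs. In this article we determine how many trade-offs can actually occur.

Let $\mathcal E$ be a ground set of $n$ elements, let $\mathcal X\subseteq\mathcal P(\mathcal E)$ be the feasible set, and let $c^1,\dots,c^d\colon\mathcal E\to\mathbb Z$ be cost functions. With $b_i(S)=\max_{e\in S}c^i(e)$, we study the *pure bottleneck problem*

$$\min\ b(S)=(b_1(S),\dots,b_d(S))\quad\text{s.t. } S\in\mathcal X. \tag{PBP}$$

We write $y\leqq y'$ if $y_i\le y_i'$ for all $i$. The *non-dominated set* $\mathcal Y_N$ consists of the minimal elements of $b(\mathcal X)$ in this order. In the *path problem*, $\mathcal E$ is the arc set of a digraph and $\mathcal X$ is its set of $s$–$t$ paths. Throughout, $d\ge2$ is fixed and implied constants may depend on $d$. We put $[N]=\{0,\dots,N-1\}$ and $|x|=x_1+\dots+x_d$. Floors and congruences of vectors are taken componentwise.

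A non-dominated point is determined by any $d-1$ of its coordinates. Hence

$$|\mathcal Y_N|\le n^{d-1}. \tag{1}$$

This is the bound of Gorski, Klamroth and Ruzika [1, Lemma 3.1], and it governs the running time of their algorithm. It uses no property of $\mathcal X$, so one might expect a much smaller bound for a structure as simple as paths. Our main result is that (1) has the right order of magnitude for directed paths. For every power of two $N$ we construct an acyclic digraph with $\mathcal O(N)$ arcs whose non-dominated set is the entire discrete simplex

$$\Sigma_N=\{x\in[N]^d:\ |x|=N-1\}.$$

Section 2 discusses earlier work. Section 3 contains the construction and the main result (Theorem 3.6), followed by subsections on other combinatorial problems, on the weighted sum scalarization, and on paths with few arcs. Section 4 lists what remains open.

## 2. Literature Review

Path problems with a bottleneck objective and a second criterion were studied by Hansen [2]. Tricriteria problems with at least two bottleneck objectives are treated in [3, 4]. The threshold algorithm of [1] handles one arbitrary objective together with $p$ bottleneck or $k$-max objectives by solving $\mathcal O(n^p)$ single objective subproblems. Problem (PBP) is the case $p=d-1$ in which the arbitrary objective is a bottleneck as well. Melamed and Sigal [5] examined numerically how many non-dominated points of problems with bottleneck objectives can be found by weighted sums. Bazgan, Jamain and Vanderpooten [6] bound $|\mathcal Y_N|$ by the width of a product of chains. Their parameter is the number of values of each objective, while ours is the size of the instance.

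If one objective is a sum, the bound $\mathcal O(n^p)$ is easily attained. Put $p$ bundles of $N$ parallel arcs in series, and give arc $\theta$ of bundle $i$ the cost $\theta$ in the $i$th bottleneck objective and the length $N-\theta$. Without a sum objective, each bundle needs two objectives of its own, which gives $\Theta(n^{\lfloor d/2\rfloor})$ points. Alternatively, a layered graph which keeps track of $x_1+\dots+x_i$ realizes $\Sigma_N$, but it has $\Theta(N^2)$ arcs for $d\ge3$. We know of no earlier lower bound for paths beyond these examples. For three objectives they leave the gap between $n$ and $n^2$.

The networks used below are monotone nondeterministic branching programs. Markov showed that such a program needs $k(m-k+1)$ labelled arcs to decide whether at least $k$ of $m$ Boolean inputs equal one (see [7]). Our construction shows that linear size suffices if the inputs form a fixed number of sorted blocks.

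Three known ideas enter the proof. The first, due to Berkowitz (see [7]), is that on inputs of fixed sum, upper bounds on one variable follow from lower bounds on the others. The second is to verify part of a guess before its use and the rest afterwards, as in fractional black-white pebbling [8]. The third is the use of sparse sets containing a translate of every small set, which are the universal sets of Alon, Bukh and Sudakov [9]. We prove everything that we need about them.

## 3. The Construction

A *network* over $[N]^d$ is an acyclic digraph, possibly with parallel arcs, with a source $s$ that has no entering arc and a sink $t$ that has no leaving arc. Every arc has a label $(i,\theta)$ with $i\in\{1,\dots,d\}$ and $\theta\in[N]$. The arc is *open* at $x\in[N]^d$ if $x_i\ge\theta$. The network *accepts* $x$ if it has an $s$–$t$ path all of whose arcs are open at $x$. If $x$ is accepted and $x\leqq x'$, then $x'$ is accepted.

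**Lemma 3.1** *Give an arc labelled $(i,\theta)$ the cost $\theta$ in objective $i$ and the cost $0$ in all other objectives. The non-dominated set of the resulting path problem is the set of minimal accepted points.*

*Proof.* A path $S$ is open at $x$ if and only if $b(S)\leqq x$. □

We therefore want a network with $\mathcal O(N)$ arcs which accepts $x$ if and only if $|x|$ reaches a given threshold. The induction requires a more flexible notion. Put $\kappa=d+1$. Let $N$ be a power of two, let $\tau\in\mathbb Z$, and let $R=R_1\times\dots\times R_d\subseteq[N]^d$. Call $x\in[N]^d$ *admissible* if $\tau-\kappa\le|x|\le\tau+\kappa$. A network is an *$(N,\tau,R)$-verifier* if the following hold for every admissible $x$.

* **(V1)** If $x\in R$ and $|x|\ge\tau$, then $x$ is accepted.
* **(V2)** If $x$ is accepted, then there is $a\in R$ with $a\leqq x$ and $|a|\ge\tau$.

A verifier on a coarser grid gives approximate information about $x$ from both sides.

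**Lemma 3.2** *Let $h$ be a power of two with $2\kappa\le h\le N$, and put $\tau'=\lceil(\tau-\kappa)/h\rceil-d$. Take an $(N/h,\tau',R')$-verifier and replace each label $(i,\theta)$ by $(i,h\theta)$. Let $x$ be admissible and $y=\lfloor x/h\rfloor$.*

1. *If $y\in R'$, the resulting network accepts $x$.*
2. *If it accepts $x$, then $y-a'\in\{0,\dots,\kappa\}^d$ for some $a'\in R'$.*

*Proof.* We have $(\tau-\kappa)/h-d\le|y|\le(\tau+\kappa)/h$. Since $|y|$ is an integer and $2\kappa/h\le1$, this gives $\tau'\le|y|\le\tau'+\kappa$. Moreover, $x_i\ge h\theta$ is equivalent to $y_i\ge\theta$. The first claim thus follows from (V1). For the second, (V2) provides $a'\in R'$ with $a'\leqq y$ and $|y|-|a'|\le\kappa$. □

We call this network a *test of scale $h$* for the condition $y\in R'$.

The verifier will work as follows. A path guesses $a_1,\dots,a_d$ one after another, passes an arc labelled $(i,a_i)$ for each $i$, and adds the guesses in a counter modulo a constant $M$. Tests ensure that each $a_i$ is close to $x_i$, so that the residue of $|a|$ determines $|a|$.

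A test has to be copied for every state in which it is used. The difficulty is to keep the total size of these copies below the size of the verifier itself. Two devices achieve this. Half of the digits of $a_i$ are tested before the arc $(i,a_i)$ and half after it, which makes the sum over all scales converge. In addition, the counter starts at an offset that confines it to a sparse set of residues, which makes this sum small.

Choose powers of two $W$, $Q$ and $g$, in this order and depending only on $d$, such that

$$W\ge\kappa^2,\qquad Q\ge32d^2(d+1)W^{d+3},\qquad g\ge4(\kappa+2)P^d,\quad\text{where }P=Q^{d+1}. \tag{2}$$

Put

$$M=gP,\qquad H=M/W,\qquad B=2W,\qquad h_k=HB^k\quad(k\ge0).$$

Then $W$ divides $P$, and $H\ge g\ge2\kappa$. Let $K$ be the least index with $h_K\ge N$. For $0\le k<K$, the $k$th *window* of $\alpha\in[N]$ is

$$\omega_k(\alpha)=\lfloor\alpha/h_k\rfloor\bmod WB.$$

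Consecutive windows overlap, so approximate agreement of all windows forces two numbers to be close.

**Lemma 3.3** *Let $\xi,\alpha\in[N]$. Suppose that for each $k<K$ there is $u_k\in\{0,\dots,\kappa\}$ with $\omega_k(\xi)-\omega_k(\alpha)\equiv u_k\pmod{WB}$. Then $\xi-\alpha<(\kappa+1)H$.*

*Proof.* Let $D_k=\lfloor\xi/h_k\rfloor-\lfloor\alpha/h_k\rfloor$. We show $0\le D_k\le\kappa$ by downward induction, starting from $D_K=0$. Since $|D_k-BD_{k+1}|<B$, the induction hypothesis gives $-B<D_k<(\kappa+1)B$. Hence $|D_k-u_k|<(\kappa+1)B\le WB$. As $WB$ divides $D_k-u_k$, we get $D_k=u_k$. Finally, $D_0\le\kappa$ implies the claim. □

The next lemma supplies the offset of the counter.

**Lemma 3.4** *There are a set $Z\subseteq\mathbb Z_M$ with at most $d(d+1)M/Q$ elements and a map $\sigma\colon\mathbb Z_P^d\to Z$ with the following property. If $\lfloor x/g\rfloor\equiv r\pmod P$, then*

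$$\sigma(r)+x_1+\dots+x_i\in Z\qquad\text{for } i=1,\dots,d.$$

*Proof.* Write the elements of $\mathbb Z_P$ in base $Q$, with digits numbered $0,\dots,d$ from the least significant one. Let $Z_0$ be the set of those having at least one zero digit. It has at most $(d+1)P/Q$ elements. Hence

$$Z=\{gz+v\bmod M:\ z\in Z_0,\ 0\le v<dg\}$$

satisfies the size bound.

Given $r$, put $s_0=0$ and $s_i=r_1+\dots+r_i$. For $\lambda\in\mathbb Z_P$, digit $i$ of $\lambda+s_i$ depends only on digits $0,\dots,i$ of $\lambda$, and it takes every value as digit $i$ of $\lambda$ varies. We can therefore choose the digits of $\lambda$ in increasing order so that $\lambda+s_i\in Z_0$ for $i=0,\dots,d$. Put $\sigma(r)=g\lambda\in Z$. Since $x_j\equiv gr_j+v_j\pmod M$ with $0\le v_j<g$, the claim follows. □

We use two kinds of tests, with $y$ as in Lemma 3.2:

* $U(r)$, for $r\in\mathbb Z_P^d$, is the test of scale $g$ for $y\equiv r\pmod P$.
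* $V(i,k,\omega)$, for $k<K$ and $\omega\in\mathbb Z_{WB}$, is the test of scale $h_k$ for $y_i\equiv\omega\pmod{WB}$.

To *insert* a test from one vertex to another means to take a new copy of it and to identify its source and sink with these two vertices.

The *even tree* for coordinate $i$ is obtained from a complete $WB$-ary tree directed away from its root. Starting at the root, its levels of edges are indexed by the even numbers $k=0,2,4,\dots$ below $K$. At each branching on level $k$, the $WB$ edges are replaced by inserted tests $V(i,k,\omega)$, one for each $\omega$. The *odd tree* is defined in the same way with levels $k=1,3,5,\dots$, again counted from the root, but it is directed towards the root. A tree without levels is a single vertex. In either tree, *the leaf of $\alpha$* is the leaf whose branch uses $V(i,k,\omega_k(\alpha))$ on each level $k$.

---

**Algorithm 1** Construction of an $(N,\tau,R)$-verifier

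**Input:** A power of two $N$, an integer $\tau$, and sets $R_1,\dots,R_d\subseteq[N]$.
**Output:** A network. All tests are obtained from recursive calls and Lemma 3.2.

1. If $N\le M$, create for each $a\in R$ with $|a|\ge\tau$ a separate $s$–$t$ path with labels $(1,a_1),\dots,(d,a_d)$, and stop.
2. Create $s$, $t$, and a *state* $(i,\chi,z)$ for all $i\in\{0,\dots,d\}$, $\chi\in\mathbb Z_W^d$ and $z\in Z$.
3. For each $r\in\mathbb Z_P^d$, insert $U(r)$ from $s$ to $(0,\,r\bmod W,\,\sigma(r))$.
4. For all $i\ge1$, $\chi$ and $z$, create an even tree for coordinate $i$ with root $(i-1,\chi,z)$ and an odd tree for coordinate $i$ with root $(i,\chi,z)$.
5. For all $i\ge1$, $\chi$, $z$ and all $\alpha\in R_i$ with $z+\alpha\in Z$, add a *main arc* labelled $(i,\alpha)$. It leads from the leaf of $\alpha$ in the even tree of $(i-1,\chi,z)$ to the leaf of $\alpha$ in the odd tree of $(i,\chi,z+\alpha)$.
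6. For each $r\in\mathbb Z_P^d$ and $u\in\{0,\dots,\kappa\}$ with $\sigma(r)+\tau+u\in Z$, insert $U(r)$ from $(d,\,r\bmod W,\,\sigma(r)+\tau+u)$ to $t$.

---

**Theorem 3.5** *Algorithm 1 returns an $(N,\tau,R)$-verifier with at most $CN$ arcs, where $C=2dW^dM^d$. It uses $\mathcal O(N)$ arithmetic operations.*

*Proof.* We use induction on $N$. For $N\le M$, properties (V1) and (V2) are immediate, and there are at most $dN^d\le CN$ arcs. Let $N>M$. All scales lie between $2\kappa$ and $N$, so the induction hypothesis and Lemma 3.2 apply to every test.

The digraph is acyclic. Every $s$–$t$ path first traverses a test from Step 3. For $i=1,\dots,d$ it then traverses a branch of an even tree, a main arc, and a branch of an odd tree. It ends with a test from Step 6.

*Property (V1).* Let $x\in R$ be admissible with $|x|\ge\tau$. Put $r=\lfloor x/g\rfloor\bmod P$ and $\chi=r\bmod W$. The test $U(r)$ accepts $x$, and so does every test $V(i,k,\omega_k(x_i))$. By Lemma 3.4, all the states

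$$(i,\ \chi,\ \sigma(r)+x_1+\dots+x_i),\qquad i=0,\dots,d,$$

exist. Consecutive ones are joined by an open path through the main arc labelled $(i,x_i)$. The first is reached from $s$ by Step 3. From the last we reach $t$ by Step 6 with $u=|x|-\tau$.

*Property (V2).* Let $x$ be admissible and consider an open $s$–$t$ path. Let it begin with $U(r)$, use main arcs labelled $(1,a_1),\dots,(d,a_d)$, and end with the test inserted for the pair $(r',u)$. Then $a\in R$ and $a\leqq x$. It remains to show $|a|\geq\tau$.

Both $U(r)$ and $U(r')$ accept $x$. By Lemma 3.2, each $r_i-r_i'$ is therefore congruent modulo $P$ to an integer of absolute value at most $\kappa<W$. The component $\chi$ is constant along the path, so $r\equiv r'\pmod W$. Since $W$ divides $P$, these integers are zero, and $r=r'$. The counter thus starts at $\sigma(r)$ and ends at $\sigma(r)+\tau+u$, which gives

$$|a|\equiv\tau+u\pmod M. \tag{3}$$

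For every $k<K$, the path traverses $V(i,k,\omega_k(a_i))$, before the $i$th main arc if $k$ is even and after it if $k$ is odd. Lemmas 3.2 and 3.3 yield $0\le x_i-a_i<(\kappa+1)H$. Also, $|x|$ differs from $\tau+u$ by at most $2\kappa\le H$. The two sides of (3) therefore differ by less than

$$(d(\kappa+1)+1)H=\kappa^2H\le M.$$

Hence $|a|=\tau+u\ge\tau$.

*Size.* Assign the weight $1/h$ to each test of scale $h$ inserted in Steps 3, 4 and 6. By (2), the tests from Steps 3 and 6 have total weight at most $(\kappa+2)P^d/g\le1/4$.

Level $k$ of a tree contains $(WB)^{\lfloor k/2\rfloor+1}$ tests, and $WB=B^2/2$. One even and one odd tree together have weight at most

$$\sum_{k\ge0}\frac{(B^2/2)^{\lfloor k/2\rfloor+1}}{HB^k}\le\frac{B^2}{2H}\sum_{k\ge0}2^{-\lfloor k/2\rfloor}=\frac{2B^2}{H}=\frac{8W^3}{M}.$$

By Lemma 3.4 and (2), the tests from Step 4 have total weight at most

$$dW^d\cdot\frac{d(d+1)M}{Q}\cdot\frac{8W^3}{M}\le\frac14 .$$

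A test of scale $h$ has at most $CN/h$ arcs, so all tests together have at most $CN/2$ arcs. There are at most $dW^dMN\le CN/2$ main arcs. This proves the size bound.

The work outside the recursive calls is $\mathcal O(N)$, and the grid sizes $N/h$ of these calls sum to at most $N/2$. The total work is therefore $\mathcal O(N)$. □

For $0\le\tau\le d(N-1)$, every $(N,\tau,R)$-verifier has the following properties on all of $[N]^d$.

* **(T1)** If $|x|<\tau$, then $x$ is rejected. Indeed, $x$ lies below a point of sum $\tau-1$, which is rejected by (V2).
* **(T2)** If $|x|=\tau$, then $x$ is accepted if and only if $x\in R$. This follows from (V1) and (V2).
* **(T3)** If $R=[N]^d$, then $x$ is accepted if and only if $|x|\ge\tau$. Indeed, every such $x$ lies above a point of sum $\tau$.

**Theorem 3.6** *Let $d\ge2$ be fixed. For every power of two $N$, there is an acyclic digraph with $\mathcal O(N)$ arcs and costs in $[N]$ whose path problem (PBP) has $\mathcal Y_N=\Sigma_N$. Consequently, the maximum of $|\mathcal Y_N|$ over all path problems on acyclic digraphs with at most $n$ arcs is $\Theta(n^{d-1})$.*

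*Proof.* Apply Theorem 3.5 with $\tau=N-1$ and $R=[N]^d$. By (T3) and Lemma 3.1, $\mathcal Y_N=\Sigma_N$. This set has $\binom{N+d-2}{d-1}\ge N^{d-1}/(d-1)!$ elements. For large $n$, choose the largest power of two $N$ with $CN\le n$. The upper bound is (1). □

Parallel arcs can be removed by subdivision. The lower bound also holds for $k$-max objectives, which return the $k_i$th largest cost on the path, for any fixed $k_1,\dots,k_d$. It suffices to replace each arc by $\max_i k_i$ copies in series.

### 3.1. Cuts, Arborescences and Assignments

In the following statement the ground set is the set of arcs or edges of the given graph, which need not be complete.

**Corollary 3.7** *For fixed $d\geq2$, the maximum of $|\mathcal Y_N|$ over instances of (PBP) with at most $n$ elements is $\Theta(n^{d-1})$ for each of the following feasible sets: spanning arborescences with a given root, perfect matchings of a bipartite graph, and $s$–$t$ cuts of an acyclic digraph.*

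*Proof.* In each case we realize $\Sigma_N$, for $N\ge2$, with $\mathcal O(N)$ elements. For the first two cases, start from the digraph of Theorem 3.6 and delete its isolated vertices.

For arborescences, add arcs of cost zero from $t$ to all vertices other than $s$ and $t$. For $x\geqq0$, the arcs of cost $\leqq x$ contain a spanning arborescence rooted at $s$ if and only if they contain an $s$–$t$ path.

For matchings, take vertices $v^+$ for $v\ne t$ and $v^-$ for $v\ne s$. Each arc $(v,w)$ becomes an edge $v^+w^-$ with the same costs. Add edges $v^+v^-$ of cost zero for $v\ne s,t$. Since the digraph is acyclic, perfect matchings correspond to $s$–$t$ paths with the same objective values.

For cuts, take the network of (T3) with $\tau=(d-1)(N-1)+1$. Give an arc labelled $(i,\theta)$ the cost $N-\theta$ in objective $i$ and zero in the others. For $y\in[N]^d$ put $x_i=N-1-y_i$. An arc has cost $\leqq y$ exactly when it is not open at $x$. Thus a cut $S$ with $b(S)\leqq y$ exists if and only if $|x|<\tau$, that is, $|y|\ge N-1$. Any outcome outside $[N]^d$ is dominated by a point of $\Sigma_N$. Hence $\mathcal Y_N=\Sigma_N$. □

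### 3.2. Weighted Sums

A common way to avoid a large non-dominated set is to compute only the outcomes that minimize a weighted sum of the objectives. In the worst case this discards nothing.

**Corollary 3.8** *For fixed $d\geq 2$, there are path problems on acyclic digraphs with at most $n$ arcs, costs of size $\mathcal O(n^2)$ and $\Theta(n^{d-1})$ non-dominated points, each of which is the unique optimal outcome of a weighted sum with positive weights.*

*Proof.* In Theorem 3.6 replace every cost $\theta$ by $(\theta+1)^2$. The non-dominated points become $((x_i+1)^2)_{i}$ for $x\in\Sigma_N$. Given $x$, use the weights $1/(x_i+1)$. For $x'\in\Sigma_N$ we have $|x'|=|x|$, and therefore

$$\sum_i\frac{(x_i'+1)^2}{x_i+1}=\sum_i(x_i+1)+\sum_i\frac{(x_i'-x_i)^2}{x_i+1}.$$

This is minimal only at $x'=x$. □

Even a single weighted sum problem is hard. The reason is that verifiers allow us to prescribe which points of a hyperplane are accepted.

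**Lemma 3.9** *Let $N$ be a power of two and $0\le\tau<d(N-1)$. Let $\varphi$ be a formula built by conjunctions and disjunctions from $m\geq1$ occurrences of conditions of the form $x_i\in R_i$. There is a network with at most $(m+1)CN$ arcs which accepts $x$ if and only if either $|x|>\tau$, or $|x|=\tau$ and $\varphi(x)$ holds.*

*Proof.* Represent each condition by an $(N,\tau,R)$-verifier in which the other factors of $R$ equal $[N]$. Use series composition for conjunctions and parallel composition for disjunctions. By (T1) and (T2), the result rejects all $x$ with $|x|<\tau$ and evaluates $\varphi$ when $|x|=\tau$. Put it in parallel with an $(N,\tau+1,[N]^d)$-verifier and apply (T3). □

The *Strong Exponential Time Hypothesis* (SETH, see [10]) states that for every $\gamma>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be decided in time $\mathcal O(2^{(1-\gamma)\nu})$.

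**Theorem 3.10** *Assume SETH, and fix $d\ge3$ and $\varepsilon>0$. No algorithm minimizes $b_1(S)+\dots+b_d(S)$ over the $s$–$t$ paths of an acyclic digraph with $n$ arcs in time $\mathcal O(n^{d-1-\varepsilon})$.*

*Proof.* We may assume $\varepsilon\le1$. Take a $k$-CNF formula with $\nu$ variables and $\mathcal O(\nu^k)$ clauses. After adding fewer than $d$ variables, $\nu=(d-1)L$ for an integer $L$. Let $N$ be the least power of two with $N\ge d2^L$, and let $\tau=N-1$.

Identify the variables with the $L$ lowest binary digits of each of $x_1,\dots,x_{d-1}$. Every literal is then a condition $x_i\in R_i$. Every truth assignment occurs at some $x\in\Sigma_N$, because we may take $x_1,\dots,x_{d-1}<2^L$ and let $x_d$ complete the sum.

By Lemma 3.9 and the costs of Lemma 3.1, we obtain a path problem whose optimal value is $\tau$ if the formula is satisfiable and $\tau+1$ otherwise. Its size and construction time are at most $2^{\nu/(d-1)}\nu^{\mathcal O(k)}$. The assumed algorithm would decide $k$-SAT in time $2^{(1-\varepsilon/(d-1))\nu}\nu^{\mathcal O(k)}$ for every $k$, contradicting SETH. □

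For $d$ sum objectives, the same scalarization is a single shortest path computation.

### 3.3. Paths with Few Arcs

In the elementary examples of Section 2, every path has a bounded number of arcs. We show that no such example can attain (1) for $d\ge3$.

**Theorem 3.11** *Fix $d\ge3$ and $\ell\ge1$, and put $\varepsilon=(3\ell+1)^{-2(3\ell+1)}$. If $\mathcal X$ is the set of all $s$–$t$ paths with at most $\ell$ arcs in a digraph with $n$ arcs, then (PBP) has $\mathcal O(n^{d-1-\varepsilon})$ non-dominated points.*

*Proof.* Fix the values of objectives $4,\dots,d$ in one of at most $n^{d-3}$ ways, and delete the arcs that exceed them. The non-dominated points with these values project to distinct non-dominated points of the remaining problem with three objectives. It thus suffices to treat $d=3$.

Replace each $c^i$ by a bijection onto $\{1,\dots,n\}$ that refines its order. Old costs are monotone functions of new costs. Every old non-dominated point is therefore the image of a new one, and $|\mathcal Y_N|$ does not decrease. Subdivide each arc $e$ into three arcs labelled $(i,c^i(e))$, $i=1,2,3$. Now each label occurs once, and the feasible paths are those with at most $L=3\ell$ arcs.

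*Types.* For each $a\in\mathcal Y_N$ fix a feasible path $S_a$ with outcome $a$. The *slack* of an arc $(i,\theta)$ on $S_a$ is $a_i-\theta\ge0$. Let $n$ be large enough that $\delta_0=\lfloor n^\varepsilon\rfloor\ge2$, and put $\delta_{k+1}=\delta_k^{(L+1)^2}$. Then $\delta_{L+1}\le n$.

Choose $k\in\{0,\dots,L\}$ such that $S_a$ has no slack in $[\delta_k,\delta_{k+1})$. Call an arc of $S_a$ *tight* if its slack is below $\delta_k$, and *loose* otherwise. The *type* of $a$ records $k$ and, for each position of $S_a$, either that the arc is loose or its coordinate and slack. For a given $k$ there are at most $(3\delta_k+2)^L$ types.

Let $A$ be the set of points of one type, and put $\rho=\delta_k^{L+1}$, so that $\delta_{k+1}=\rho^{L+1}$. We claim that $A$ has at most $8Ln^2/\rho$ elements. Summing over all types then gives $|\mathcal Y_N|=\mathcal O(n^2/\delta_0)$, as required.

*Pruning.* Let $i_1,\dots,i_q$ be the coordinates of the tight arcs, in path order. All three coordinates occur, since each has an arc of slack zero. Put $A_{q-1}=A$, and define $A_{j-1}$ for $j=q-1,\dots,1$ as follows. If $i_j=i_{j+1}$, let $A_{j-1}=A_j$ and let each point be its own *successor* at step $j$. Otherwise, let $A_{j-1}$ consist of those $a\in A_j$ that have a successor $a'\in A_j$ satisfying

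$$a'_{i_j}=a_{i_j},\qquad a'_{i_{j+1}}\le a_{i_{j+1}}-2\rho^{j-1},\qquad\|a'-a\|_\infty\le\rho^j. \tag{4}$$

The points of $A_j$ with a given coordinate $i_j$ form an antichain in the plane. This antichain meets at most $2\lceil n/\rho^j\rceil\le4n/\rho^j$ squares of a grid of side $\rho^j$. Its points have distinct coordinates $i_{j+1}$. Within a square, all but the $2\rho^{j-1}$ points lowest in this coordinate can use the lowest point as their successor. Each step therefore removes at most

$$n\cdot\frac{4n}{\rho^j}\cdot2\rho^{j-1}=\frac{8n^2}{\rho}$$

points.

*Splicing.* If the claim fails, there is a point $a=a^0\in A_0$. For $j=1,\dots,q-1$, let $a^j\in A_j$ be a successor of $a^{j-1}$ at step $j$, and put $a^q=a^{q-1}$. Then $\|a^j-a\|_\infty<2\rho^j\le\delta_{k+1}$ for all $j$.

The points $a^{j-1}$ and $a^j$ have the same type and agree in coordinate $i_j$. The $j$th tight arcs of their paths thus have the same label, and so they coincide. Start along $S_{a^0}$ and, for each $j$, switch to $S_{a^j}$ at the $j$th tight arc. This gives an $s$–$t$ walk with as many arcs as $S_a$.

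A loose arc $(i,\theta)$ taken from $S_{a^j}$ satisfies $\theta\le a^j_i-\delta_{k+1}<a_i$. The $j$th tight arc has $\theta\le v_j$, where $v_j=a^j_{i_j}$. We have $v_1=a_{i_1}$, and $v_{j+1}=v_j$ if $i_{j+1}=i_j$. If $i_{j+1}\ne i_j$, then (4) gives

$$v_{j+1}=a^j_{i_{j+1}}\le a^{j-1}_{i_{j+1}}-2\rho^{j-1}<a_{i_{j+1}}.$$

Hence every label $(i,\theta)$ on the walk has $\theta\le a_i$, with strict inequality when $i\ne i_1$. The walk contains a feasible path whose outcome dominates $a$, a contradiction. □

## 4. Conclusions and Future Research

For every fixed number of objectives, the counting bound of [1] has the correct order for directed paths, directed cuts, arborescences and assignments, even when all objectives are bottlenecks. In the worst case, every method that finds one non-dominated point per subproblem needs $\Omega(n^{d-1})$ subproblems for these classes. Theorem 3.10 gives a conditional time lower bound with the same exponent for directed paths when $d\ge3$ and only one supported solution is sought. Neither bound accounts for the additional time that the algorithm of [1] spends on each subproblem.

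The construction depends on the orientation of the arcs. In an undirected graph, a path could alternate between the leaves of even and odd trees, and the proof of (V2) would fail. We have therefore not determined the worst case for undirected paths or spanning trees.

Our constant $C$ is very large, and the results are asymptotic. It would be useful to know its true dependence on $d$, as well as the correct exponent in Theorem 3.11. Finally, we measure instances by their number of arcs. The maximum size of the non-dominated set of a simple digraph in terms of its number of vertices is a separate question.

## References

[1] J. Gorski, K. Klamroth, S. Ruzika, Generalized multiple objective bottleneck problems, Preprint BUW-AMNA-OPAP 10/20, Bergische Universität Wuppertal, 2010.

[2] P. Hansen, Bicriterion path problems, in: Lecture Notes in Economics and Mathematical Systems 177, Springer, 1980, 109–127.

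[3] L. Pinto, C. Bornstein, N. Maculan, The tricriterion shortest path problem with at least two bottleneck objective functions, European Journal of Operational Research 198 (2009) 387–391.

[4] L. Pinto, M. Pascoal, On algorithms for the tricriteria shortest path problem with two bottleneck objective functions, Computers & Operations Research 37 (2010) 1774–1779.

[5] I. I. Melamed, I. K. Sigal, Numerical analysis of tricriteria tree and assignment problems, Computational Mathematics and Mathematical Physics 38 (1998) 1707–1714.

[6] C. Bazgan, F. Jamain, D. Vanderpooten, On the number of non-dominated points of a multicriteria optimization problem, Discrete Applied Mathematics 161 (2013) 2841–2850.

[7] S. Jukna, Boolean Function Complexity: Advances and Frontiers, Springer, 2012.

[8] S. Cook, P. McKenzie, D. Wehr, M. Braverman, R. Santhanam, Pebbles and branching programs for tree evaluation, ACM Transactions on Computation Theory 3 (2012), Article 4.

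[9] N. Alon, B. Bukh, B. Sudakov, Discrete Kakeya-type problems and small bases, Israel Journal of Mathematics 174 (2009) 285–301.

[10] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, Journal of Computer and System Sciences 62 (2001) 367–375.
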